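# Hellinger distance matching attains the Cramér–Rao bound in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hellinger distance (HD) matching model registers two point sets by maximizing a kernel correlation weighted by unknown correspondences. We analyze it when no true correspondence exists. The point sets are independent samples, with Gaussian noise, of an unknown compactly supported shape in dimension at most three. The shape needs no regularity. For an identifiable parametric family of transformations and a fixed kernel scale, the global maximizer is $\sqrt n$-consistent and asymptotically normal. For rigid motions and a kernel scale that shrinks more slowly than any power of $n$, it attains the Cramér–Rao bound of an observer who knows the shape. Noise-free data are covered by adding a vanishing amount of noise. The similarity function also gives asymptotically valid chi-squared confidence regions. These conclusions survive $n^{1/2-\varepsilon}$ nonrandom outliers, provided that those of the model set lie in a ball of radius $\log n$. By contrast, the kernel correlation estimator of a translation is inefficient at every fixed kernel scale, by a factor that is unbounded over shapes.

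**Keywords** Hellinger distance · Kernel correlation · Unbalanced optimal transport · Asymptotic efficiency · Point set registration

## 1 Introduction

Point set registration asks for the transformation that carries a model set $X$ onto a scene set $Y$ in $\mathbb R^N$. Some methods estimate a correspondence together with the transformation, as the iterative closest point method [5] and robust point matching [9] do. The kernel correlation (KC) method [22, 17] avoids correspondences and maximizes a sum of Gaussian affinities over all pairs.

Chen [7] introduced the Hellinger distance (HD) model to find out whether estimating correspondences improves accuracy. It weights the kernel correlation by the square roots of two correspondence matrices. The resulting distance is now known as the Gaussian Hellinger–Kantorovich distance [19], in its semi-coupling form [8]. Chen's comparison with the KC method concerns fixed point sets and infinitesimal noise, where every correspondence is identified correctly.

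Two scans of an object, however, rarely contain the same points, and then every estimated correspondence is false. The HD model fits about $n$ matching parameters to such data, and its objective is not smooth. In three dimensions neighboring points are about $n^{-1/3}$ apart, much more than the desired accuracy $n^{-1/2}$. It is not clear that the estimator has even the right rate.

Several lines of work bear on this question.

- Efficient estimators of location for an unknown density are classical, and are built from an estimated score function [21]. Beran's efficient minimum Hellinger distance estimator [3] starts from a density estimate.
- For minimum Wasserstein estimators, a limit law in dimension one is given in [4]. Sensitivity efficiency is proved in [12], under strong assumptions when $N\ge2$.
- In dimensions two and three, limit theorems for transport potentials [13], their functionals [18] and the cost [10] have been obtained with one measure fixed and regular. The limit law of an aligned transport cost is studied in [15].
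- Jaffe, Yang, García Trillos and Sen [16] prove a Hellinger–Kantorovich Cramér–Rao inequality. They attain it with a Z-estimator, which requires solving a partial differential equation for a known model.

We are not aware of an earlier efficiency theorem for an estimator that solves an unregularized transport problem between two samples.

The goal of this work is to show that the false correspondences cost nothing to first order. We take $N\le3$, independent noisy samples of any compactly supported shape, and an identifiable parametric family of transformations. We prove the following for the global maximizer.

1. The HD estimator is asymptotically linear. Its influence function is the one constructed in [16], although the estimator uses neither the shape nor the differential equation (Theorem 1).
2. If the kernel scale tends to zero slowly, a rigid motion is estimated with the covariance given by the Cramér–Rao bound. The similarity function gives confidence regions in the same way as a log-likelihood (Theorem 2).
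3. The KC estimator of a translation misses this bound at every fixed kernel scale. Its loss can be arbitrarily large even at the best scale (Theorem 3).

The proof tests the optimal matching against a smooth function, as in the linearization of random matching [1]. Between two discrete sets this leaves a remainder that is too large to bound term by term. We show that each term is centered when its own point is resampled, and we use a leave-one-out argument in the style of Stein [20]. The centering needs a comparison between deleting a point and changing its weight infinitesimally. That comparison follows from a gluing inequality (Lemma 4).

Section 2 describes the model and its matching pairs. Section 3 states the results, Section 4 proves the main expansion, and Section 5 discusses the limitations. The remaining derivations are in the appendix.

### 1.1 General notations

- $|X|$: the total weight of a weighted point set $X$, which we identify with a measure.
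- $\mathbb E$: expectation. $\mathrm{Id}$: the identity matrix. $\preceq$: the order on symmetric matrices.
- $\|f\|_{C^k}$: the sum of the supremum norms of $f$ and its derivatives up to order $k$.
- $C,c$: positive constants that do not depend on $n$.
- $A\lesssim B$ or $A=\tilde O(B)$: $|A|\le C_nB$ for a deterministic sequence $C_n=n^{o(1)}$, uniformly in the transformation parameter and the outliers.

## 2 Problem formulation

Let $K(x,y)=\exp(-\|x-y\|^2/\sigma^2)$. For $X=\sum_i\mu_i^+\delta_{x_i}$ and $Y=\sum_j\mu_j^-\delta_{y_j}$, the similarity of [7] is

$$
E(X,Y)=\max\sum_{i,j}\sqrt{\mu^+_{ij}\mu^-_{ij}}\,K(x_i,y_j).
$$

The maximum is over nonnegative matrices with $\sum_j\mu^+_{ij}=\mu_i^+$ and $\sum_i\mu^-_{ij}=\mu_j^-$. The associated squared distance is

$$
M(X,Y)=|X|+|Y|-2E(X,Y).
$$

Give all points unit weight and put $E_n(\theta)=E(T_\theta X,Y)$, where $\{T_\theta\}$ is a family of transformations. The *HD estimator* $\hat\theta$ is any measurable function of the two unordered point sets that maximizes $E_n$ up to an error $o(1)$.

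### 2.1 The sampling model

As in [7], the true transformation is taken to be the identity. For rigid motions this loses no generality.

**(A1) Shape and scales.** The dimension is $N\le3$, and $P$ is a compactly supported probability measure on $\mathbb R^N$. Let $p_n$ be the density of $P*Normal(0,s_n^2\,\mathrm{Id})$. The noise level $s_n$ converges to some $s\ge0$, and $p_\infty$ denotes the limiting law. The kernel scale $\sigma=\sigma_n$ is bounded. Both $1/s_n$ and $1/\sigma_n$ are at most $n^{o(1)}$.

**(A2) Point sets.** The sets $X$ and $Y$ contain $n=n_1$ and $n_2$ *inliers* $x_i$ and $y_j$, all drawn independently from $p_n$. The ratio $\beta=n_1/n_2$ stays bounded away from $0$ and $\infty$. Each set also contains at most $n^{1/2-\varepsilon}$ nonrandom *outliers*, for a fixed $\varepsilon\in(0,1/14]$. Those of $X$ lie in the ball $\|x\|\le\log n$. Those of $Y$ may lie anywhere.

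**(A3) Transformations.** The parameter set $\Theta\subset\mathbb R^q$ has $0$ in its interior. The maps $T_\theta$ are uniformly Lipschitz, and for $\theta$ near $0$,

$$
\|T_\theta x-x-v(x)\theta\|\le C\|\theta\|^2(1+\|x\|).
$$

The columns $v_1,\dots,v_q$ of $v$ are smooth, with bounded derivatives of every positive order. The family is identifiable in two senses:

- if $(T_{\theta_k})_\#p_\infty\to p_\infty$ weakly, then $\theta_k\to0$;
- the functionals $f\mapsto\int v_k\cdot\nabla f\,dp_\infty$ on $C_c^\infty$ are linearly independent.

Translations always satisfy (A3). Rigid motions, parametrized by a rotation vector and a translation, satisfy it whenever the identity is the only rigid motion preserving $P$. Indeed, a limit point of the $T_{\theta_k}$, or the flow of a field whose functional vanishes, preserves $p_\infty$ and hence $P$. Affine maps and Gaussian radial basis splines with fixed control points and bounded coefficients are covered when they are identifiable.

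Put $\lambda=\sigma^2/8$. The score $S_n$ has components $-\operatorname{div}(p_nv_k)/p_n$. Let $\zeta_n:\mathbb R^N\to\mathbb R^q$ be the solution of polynomial growth of

$$
\zeta_n-\lambda(\Delta\zeta_n+\nabla\log p_n\cdot\nabla\zeta_n)=S_n. \tag{1}
$$

This is the Hellinger–Kantorovich score equation of [16]. Appendix A.1 shows that the solution exists, is unique, and satisfies

$$
\|D^k\zeta_n(x)\|\lesssim(1+\|x\|)^C,\qquad k=0,1,2. \tag{2}
$$

Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. Integration by parts gives

$$
\int v_k\cdot\nabla f\,p_n=\int S_{n,k}f\,p_n=\int(\zeta_{n,k}f+\lambda\nabla\zeta_{n,k}\cdot\nabla f)\,p_n. \tag{3}
$$

In particular $\int\zeta_np_n=0$. Define

$$
\Sigma_n=\int\zeta_n\zeta_n^\top p_n,\qquad
J_n=\int D\zeta_n\,v\,p_n=\Sigma_n+\lambda\int D\zeta_nD\zeta_n^\top p_n .
$$

Completing the square in (3) gives

$$
e^\top J_ne=\sup_{f\in C_c^\infty}\int\big(2(ve)\cdot\nabla f-f^2-\lambda\|\nabla f\|^2\big)p_n. \tag{4}
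$$

By (A3) there is $f_0\in C_c^\infty(\mathbb R^N;\mathbb R^q)$ with $\int Df_0\,v\,dp_\infty=\mathrm{Id}$. Taking small multiples of $e\cdot f_0$ in (4) shows that $J_n\succeq c\,\mathrm{Id}$ for large $n$.

### 2.2 Properties of matching pairs

We describe a matching by a finite list of *links* $(x,y,a,b)$, with $a,b\ge0$, $\sum a^2\delta_x=X$ and $\sum b^2\delta_y=Y$. A link has overlap $\gamma=abK$, where $K=K(x,y)$, and cost

$$
\ell=a^2+b^2-2\gamma=(a-b)^2+2ab(1-K)=(a-bK)^2+b^2(1-K^2). \tag{5}
$$

The last expression also holds with $a$ and $b$ exchanged. Merging links with the same endpoints does not increase the cost, so $M(X,Y)$ is the least total cost.

Since $K$ is positive definite, $K(x,y)=\langle e_x,e_y\rangle$ for unit vectors $e_x$ in a Hilbert space. Thus $\ell=\|ae_x-be_y\|^2$ and $\|e_x-e_y\|^2\le2\|x-y\|^2/\sigma^2$. Since $\sigma$ is bounded, we also have

$$
|f(x)-f(y)|\le C\|f\|_{C^1}\sqrt{1-K}. \tag{6}
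$$

**Lemma 1**

(a) *$M$ is subadditive and positively homogeneous in the pair $(X,Y)$.*

(b) *Moving each $x_i$ to $x_i'$ changes $\sqrt M$ by at most $\sigma^{-1}(2\sum\mu_i^+\|x_i-x_i'\|^2)^{1/2}$. Adding or deleting points of total weight $k$ in one set changes $\sqrt M$ by at most $\sqrt k$.*

(c) *$\big|\int f\,d(X-Y)\big|\le C\|f\|_{C^1}\sqrt{(|X|+|Y|)M(X,Y)}$.*

*Proof* For (a), concatenate or rescale the links. For (b), keep the links and apply Minkowski's inequality to the vectors $ae_x-be_y$. A deleted point is given $a=0$, and an added point gets a link with $b=0$. For (c), write

$$
a^2f(x)-b^2f(y)=(a-b)\big(af(x)+bf(y)\big)+ab\big(f(x)-f(y)\big).
$$

By (5) and (6) this is at most $C\|f\|_{C^1}(a+b)\sqrt\ell$ in absolute value. Sum over the links and use Cauchy–Schwarz. □

Fix an optimal matching and a point $x$ of $X$ with weight $\mu$. Let $\gamma_x$ and $M_x$ be the total overlap and the total cost of its links. Define

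$$
\phi_x=1-\frac{\gamma_x}{\mu},\qquad
\Phi_x=\frac{M(X,Y)-M(X-\mu\delta_x,Y)}{\mu},\qquad
\kappa_x=\phi_x-\Phi_x,
$$

$$
g_x=\frac4{\sigma^2}\sum_{\text{links at }x}\gamma\,(x-y).
$$

The vector $g_x$ is the gradient in $x$ of the cost of this matching. That cost bounds $M$ from above and touches it. Hence $g_x$ is also the gradient of $M$ wherever the latter exists, and likewise for derivatives along a path. The same definitions apply to points of $Y$.

**Lemma 2** *We have $\mu\phi_x^2\le M_x$ and $\|g_x\|^2\le8\mu M_x/\sigma^2$. Moreover, $0\le\kappa_x\le1-\phi_x$ and $\Phi_x^2\le4(\phi_x^2+\kappa_x)$.*

*Proof* All sums are over the links at $x$. Cauchy–Schwarz gives $\gamma_x^2\le\mu\sum b^2$, so $M_x=\mu+\sum b^2-2\gamma_x\ge\mu\phi_x^2$. Using $K^2\log(1/K)\le(1-K^2)/2$ and (5),

$$
\|g_x\|^2\le\frac{16\mu}{\sigma^4}\sum b^2K^2\|x-y\|^2\le\frac{8\mu}{\sigma^2}M_x .
$$

The function $m(w)=M(X+(w-1)\mu\delta_x,Y)$ is convex on $[0,\infty)$ by Lemma 1(a). Multiplying $a$ by $\sqrt w$ in the links at $x$ gives

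$$
m(w)\le m(1)+(w-1)\mu-2(\sqrt w-1)\gamma_x .
$$

At $w=0$ this says $\kappa_x\le1-\phi_x$. Equality holds at $w=1$, so the convex function $m$ has derivative $\mu\phi_x$ there. Hence $m(0)\ge m(1)-\mu\phi_x$, that is, $\kappa_x\ge0$.

Finally, $\kappa_x^2\le\kappa_x(1-\phi_x)$ implies $\kappa_x^2\le2\kappa_x+\phi_x^2$. The last inequality follows. □

**Lemma 3** *If the points of $X$ have unit weight, then for every scalar function $\zeta$,*

$$
\Big|\frac12\int\zeta\,d(X-Y)-\sum_{x\in X}\big(\zeta(x)\phi_x+\lambda\nabla\zeta(x)\cdot g_x\big)\Big|\le C\|\zeta\|_{C^2}M(X,Y).
$$

*Proof* For each link,

$$
a^2\zeta(x)-b^2\zeta(y)=2(a^2-\gamma)\zeta(x)-\ell\,\zeta(x)+b^2\big(\zeta(x)-\zeta(y)\big).
$$

By (5), $|b^2-\gamma|\le b\sqrt\ell$ and $b\sqrt{1-K}\le\sqrt\ell$. By (6), replacing $b^2$ by $\gamma$ in the last term therefore costs at most $C\|\zeta\|_{C^1}\ell$.

Also $\gamma\|x-y\|^2=\sigma^2abK\log(1/K)\le\sigma^2\ell/2$. So the last term equals $\gamma\nabla\zeta(x)\cdot(x-y)+O(\|\zeta\|_{C^2}\ell)$. Sum over the links and divide by two. □

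The next lemma bounds $\kappa_x$ by joining a new model point to a new scene point. The construction is the gluing used in the triangle inequality for transport distances.

**Lemma 4** *Compute $\phi_x,\kappa_x,M_x$ in the pair $(X+\delta_x,Y)$, and $\phi_y,M_y$ in the pair $(X,Y+\beta\delta_y)$. Then*

$$
\kappa_x\le\phi_x+\phi_y+2M_x+2M_y/\beta+6\|x-y\|^2/\sigma^2 .
$$

*Proof* Let $(x,y_j,a_j,b_j)$ be the links at $x$ in the first matching, and $(x_i,y,a_i',b_i')$ the links at $y$ in the second. Then $\sum a_j^2=1$ and $\sum b_i'^2=\beta$.

Multiply all masses of the first matching by $\beta$, and take its union with the second. Replace the links at $x$ and $y$ by the links $(x_i,y_j,a_i'a_j,b_i'b_j)$, one for each pair $i,j$. The result is a matching of $(1+\beta)X$ with $(1+\beta)Y$. Since

$$
a_i'a_je_{x_i}-b_i'b_je_{y_j}=a_j(a_i'e_{x_i}-b_i'e_y)+a_jb_i'(e_y-e_x)+b_i'(a_je_x-b_je_{y_j}),
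$$

the new links cost at most $3(M_y+\beta\|e_x-e_y\|^2+\beta M_x)$. The removed links cost $M_y+\beta M_x$. Therefore

$$
(1+\beta)M(X,Y)\le\beta M(X+\delta_x,Y)+M(X,Y+\beta\delta_y)+2M_y+2\beta M_x+6\beta\|x-y\|^2/\sigma^2 .
$$

Divide by $\beta$ to get $-\Phi_x\le\Phi_y+2M_x+2M_y/\beta+6\|x-y\|^2/\sigma^2$. Now use $\Phi_y\le\phi_y$. □

## 3 Performance of the HD and KC models

### 3.1 The HD estimator

With sums over the inliers, put

$$
Z_n=\frac1{n_2}\sum_j\zeta_n(y_j)-\frac1{n_1}\sum_i\zeta_n(x_i),\qquad
\nu_n=\frac{n_1n_2}{n_1+n_2}.
$$

The vector $\sqrt{\nu_n}\,Z_n$ is centered and has covariance $\Sigma_n$. Define also

$$
W_n(\theta)=\frac{8\sqrt{n_1n_2}}{n_1+n_2}\big(E_n(\hat\theta)-E_n(\theta)\big).
$$

**Theorem 1** *Under (A1)–(A3),*

$$
\hat\theta=J_n^{-1}Z_n+o_P(n^{-1/2}),\qquad
W_n(0)=\nu_nZ_n^\top J_n^{-1}Z_n+o_P(1).
$$

Following Huber [14], define the Fisher information $I$ of the law $p_\infty$, and its inverse, by

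$$
e^\top Ie=\sup_{f\in C_c^\infty}\int\big(2(ve)\cdot\nabla f-f^2\big)dp_\infty\in[0,\infty],\qquad
z^\top I^{-1}z=\sup_e\,(2z\cdot e-e^\top Ie).
$$

For $s>0$, $I$ is the usual covariance matrix of the score. For $s=0$ it may be infinite in some directions.

**Theorem 2** *Assume (A1)–(A3).*

(a) *If $\sigma_n$ and $s_n$ are constant, then $\sqrt{\nu_n}\,\hat\theta\Rightarrow Normal(0,J^{-1}\Sigma J^{-1})$, where $J=J_n$ and $\Sigma=\Sigma_n$.*

(b) *Suppose that $\sigma_n\to0$, and that either $s>0$ or the $T_\theta$ are rigid motions. Then*

$$
\sqrt{\nu_n}\,\hat\theta\Rightarrow Normal(0,I^{-1}).
$$

*If $I$ is finite, then also $W_n(0)\Rightarrow\chi^2_q$.*

(c) *For all scales allowed by (A1), the region $\{\theta:W_n(\theta)\le\chi^2_{q,1-\alpha}\}$ has asymptotic coverage at least $1-\alpha$. Here $\chi^2_{q,1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_q$.*

Consider rigid motions with $I$ finite, and an observer who knows $p_\infty$ but not its pose in either scan. The two poses have information $n_1I$ and $n_2I$. The Cramér–Rao bound for their difference is thus $I^{-1}/\nu_n$, which is the covariance in (b). The HD estimator is equivariant, so it achieves this at every pose.

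**Remark 1** Suppose that the data are noise-free samples of $P$ and of a rigidly moved copy. Add Gaussian noise of level $s_n=1/\log n$ to both sets and take $\sigma_n=1/\log n$. Then (b) applies with $p_\infty=P$. This one procedure attains the bound for every compactly supported $P$ without rigid symmetries. If the information is infinite in every direction, its error is $o_P(n^{-1/2})$.

### 3.2 Comparison with the KC estimator

Consider translations, a fixed noise level $s>0$, and no outliers. The KC estimator maximizes $\sum_{i,j}K(x_i+\theta,y_j)$. At a fixed kernel scale $\sigma$, its error multiplied by $\sqrt{\nu_n}$ is asymptotically normal. Denote the limiting covariance by $V_{KC}(\sigma)$.

**Theorem 3**

(a) *For every compactly supported $P$ and every $\sigma>0$, the matrix $V_{KC}(\sigma)-I^{-1}$ is positive definite.*

(b) *For $s=1$ and every $A>0$, there is a finitely supported $P$ such that*

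$$
\inf_{\sigma>0}\,(V_{KC}(\sigma))_{11}\ge A\,(I^{-1})_{11}.
$$

**Remark 2** The HD estimator is also optimal in a certain sense at a fixed scale. Let $\psi$ be a smooth centered influence function, with $\psi$ and $D\psi$ of polynomial growth and $\int D\psi\,v\,p_n=\mathrm{Id}$. Equation (3) and Cauchy–Schwarz give the inequality of [16],

$$
\int\psi\psi^\top p_n+\frac{\sigma^2}8\int D\psi D\psi^\top p_n\succeq J_n^{-1}.
$$

The first integral is the sampling covariance. The second measures the response of the linearized estimator to infinitesimal noise, as the local mean square error of [7] does. Equality holds for $\psi=J_n^{-1}\zeta_n$, which by Theorem 1 is the influence function of the HD estimator.

### 3.3 Point sets with true correspondences

The expansion also holds when the two scans share their underlying points, at a fixed noise level.

**Corollary 1** *Let $n_1=n_2$ and $s_n=s>0$. Replace the independence in (A2) by*

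$$
x_i=z_i+s\eta_i,\qquad y_i=z_i'+s\eta_i'.
$$

*Here the $\eta_i,\eta_i'$ are independent standard Gaussian vectors, independent of the i.i.d. pairs $(z_i,z_i')$. We take $z_i\sim P$, and $z_i'=z_i$ with a fixed probability $\varrho\in[0,1]$; otherwise $z_i'$ is a fresh draw from $P$. Then Theorem 1 and Theorem 2(c) remain true, and the covariance of $\sqrt{\nu_n}\,Z_n$ is at most $\Sigma_n$.*

## 4 Local expansion of the similarity

This section proves Theorem 1. From now on the points of $Y$ have weight $\beta$, and those of $X$ have weight one. This multiplies $E$ by $\sqrt\beta$, so

$$
F(\theta):=M(T_\theta X,Y)=\text{const}-2\sqrt\beta\,E_n(\theta). \tag{7}
$$

Appendix A.2 shows that the inliers alone have expected cost $\tilde O(n^{N/(N+4)})$. Since $N/(N+4)\le3/7\le1/2-\varepsilon$, Lemma 1(b) gives

$$
\mathbb EF(0)\lesssim n^{1/2-\varepsilon}. \tag{8}
$$

Optimal matchings are selected measurably after sorting the points. The selection therefore does not depend on the labels of the inliers.

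### 4.1 The expansion at one parameter value

Let $\chi(x)=\chi_0(x/\log n)$, where $\chi_0\in C_c^\infty$ equals one on the unit ball. Let $\bar Z_n$ be defined as $Z_n$, with $\chi\zeta_n$ in place of $\zeta_n$. Let $\bar F(\theta)$ be the value of $M$ after each model point $x$ is moved to $x+\chi(x)v(x)\theta$. Put

$$
R(\theta)=\bar F(\theta)-\bar F(0)+\frac n2\,\theta\cdot\bar Z_n-\frac n4\,\theta^\top J_n\theta .
$$

**Proposition 1** *Let $t=\|\theta\|\le n^{-1/4}$ and $B=n^{1/2-\varepsilon}+nt^2$. Then*

$$
\mathbb E|R(\theta)|\lesssim\sqrt{tB}+tB .
$$

*Proof* Write $\theta=te$ with $\|e\|=1$, and put

$$
\bar v=\chi\,ve,\qquad\zeta=\chi\,e\cdot\zeta_n,\qquad w=\bar v-\lambda\nabla\zeta .
$$

By (2), $\|\bar v\|_{C^1}+\|\zeta\|_{C^2}\lesssim1$. Polynomials have integral at most $\exp(-c\log^2n)$ against $p_n$ outside the ball of radius $\log n$. So (3) gives, for bounded Lipschitz $f$ and large $n$,

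$$
\Big|\int(w\cdot\nabla f-\zeta f)\,p_n\Big|\le n^{-2}\big(\|f\|_\infty+\|\nabla f\|_\infty\big). \tag{9}
$$

In the same way, $\int\bar v\cdot\nabla\zeta\,p_n=e^\top J_ne+O(n^{-2})$.

For $0\le u\le t$, let $x_i^u=x_i+u\bar v(x_i)$. Let $X^u$ be the moved model set and $G(u)=M(X^u,Y)$. The quantities $\phi_i,\Phi_i,\kappa_i,g_i,M_i$ refer to the point $x_i^u$ in the pair $(X^u,Y)$. The inliers have indices $i\le n$.

*Step 1: moment bounds.* By (8) and Lemma 1(b), $\mathbb EG(u)\lesssim B$. The same bound holds if one inlier is deleted from the model set and one is added to the scene set.

Summing over all model points,

$$
\sum_i\phi_i=|X^u|-E(X^u,Y)=\tfrac12\big(|X^u|-|Y|+G(u)\big).
$$

The total weights differ by $O(n^{1/2-\varepsilon})$. By Lemma 2, the outliers contribute at most $n^{1/2-\varepsilon}+G(u)$ to the left side in absolute value. Exchangeability of the inliers now gives

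$$
|\mathbb E\phi_n|+\mathbb EM_n\lesssim B/n. \tag{10}
$$

Apply Lemma 4 to the sets $X^u-\delta_{x_n^u}$ and $Y$, with $x=x_n^u$ and $y=x_n$. The first pair in that lemma is $(X^u,Y)$. In the second pair, $y$ is one of $n_2+1$ exchangeable scene inliers. The argument for (10) therefore gives $|\mathbb E\phi_y|+\mathbb EM_y\lesssim B/n$. Also $\|x-y\|^2\lesssim t^2\le B/n$.

Thus $\mathbb E\kappa_n\lesssim B/n$. Together with Lemma 2, this gives, uniformly in $u$,

$$
\mathbb E\sum_{i\le n}\big(\kappa_i+\Phi_i^2+\|g_i\|^2\big)\lesssim B. \tag{11}
$$

*Step 2: the derivative.* For $i\le n$, define

$$
f_i(x)=M\big(X^u-\delta_{x_i^u}+\delta_{x+u\bar v(x)},\,Y\big)-M\big(X^u-\delta_{x_i^u},\,Y\big).
$$

This function does not depend on $x_i$. It is Lipschitz, and Lemma 2 gives $\|f_i\|_\infty+\|\nabla f_i\|_\infty\lesssim\sqrt n$. We have $f_i(x_i)=\Phi_i$. Because $x_i$ has a density, almost surely

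$$
\nabla f_i(x_i)=(\mathrm{Id}+uD\bar v(x_i))^\top g_i .
$$

Set

$$
\xi_i(u)=w(x_i)\cdot\nabla f_i(x_i)-\zeta(x_i)f_i(x_i)-\int(w\cdot\nabla f_i-\zeta f_i)\,p_n .
$$

Then $\xi_i(u)$ has mean zero conditionally on all points other than $x_i$. By (9), the subtracted integral is $\tilde O(n^{-3/2})$. By (11),

$$
\sum_{i\le n}\mathbb E\,\xi_i(u)^2\lesssim B. \tag{12}
$$

The function $G$ is Lipschitz, and $G'(u)=\sum_i\bar v(x_i)\cdot g_i$ for almost every $u$. Lemma 3 gives

$$
G'(u)=\frac12\int\zeta\,d(X^u-Y)+\sum_i\Big[\big(\bar v(x_i)-\lambda\nabla\zeta(x_i^u)\big)\cdot g_i-\zeta(x_i^u)\phi_i\Big]+\tilde O(G(u)).
$$

We modify the sum in three ways, using $\sum_i(\phi_i^2+\|g_i\|^2)\lesssim G(u)$.

- Dropping the outliers costs $\tilde O(n^{1/2-\varepsilon}+G(u))$.
- Replacing $x_i^u$ by $x_i$, and $g_i$ by $\nabla f_i(x_i)$, costs $\tilde O(u\sqrt{nG(u)})$, which is $\tilde O(nu^2+G(u))$.
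- Replacing $\phi_i$ by $\Phi_i$ costs $\tilde O(\sum_{i\le n}\kappa_i)$.

The sum has now become $\sum_{i\le n}\xi_i(u)+\tilde O(1)$. For the integral, Taylor's formula gives

$$
\int\zeta\,d(X^u-Y)=-n\,e\cdot\bar Z_n+u\sum_{i\le n}(\bar v\cdot\nabla\zeta)(x_i)+\tilde O(B).
$$

The middle term differs from $nu\,e^\top J_ne$ by $\tilde O(u\sqrt n)$ in $L^1$, and $u\sqrt n\le B$. Integrating over $u$ and using (11), we obtain

$$
R(\theta)=\int_0^t\sum_{i\le n}\xi_i(u)\,du+R',\qquad\mathbb E|R'|\lesssim tB. \tag{13}
$$

*Step 3: cancellation.* Write $R=R(\theta)$. Let $R_i$ be the same expression with $x_i$ deleted from the model set and its term deleted from $\bar Z_n$. Then $R_i$ does not depend on $x_i$, and

$$
|R-R_i|\le|\Phi_i|_{u=t}+|\Phi_i|_{u=0}+t\|\zeta\|_\infty .
$$

By (11), $\sum_{i\le n}\mathbb E(R-R_i)^2\lesssim B$.

For $d>0$, let $h(r)=\max(-1,\min(1,r/d))$. The conditional centering gives $\mathbb E[\xi_i(u)h(R_i)]=0$. By (12) and Cauchy–Schwarz,

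$$
\sum_{i\le n}\mathbb E[\xi_i(u)h(R)]=\sum_{i\le n}\mathbb E\big[\xi_i(u)\big(h(R)-h(R_i)\big)\big]\lesssim B/d .
$$

Multiply (13) by $h(R)$ and use $|R|\le Rh(R)+d$. This gives $\mathbb E|R|\lesssim d+tB/d+tB$. Choose $d=\sqrt{tB}$. □

### 4.2 A uniform expansion

Use the local parameter $\tau=\sqrt n\,\theta$, and put

$$
\tau_n=n^{1/4-\varepsilon/4},\qquad
\delta=n^{-\varepsilon/(5q+5)},\qquad
Q(\theta)=-\frac n2\,\theta\cdot Z_n+\frac n4\,\theta^\top J_n\theta .
$$

**Proposition 2** *With probability tending to one,*

$$
|F(\theta)-F(0)-Q(\theta)|\le21\,\delta\,(1+\|\tau\|^2)\qquad\text{for all }\|\tau\|\le\tau_n .
$$

*Proof* Regard $R$ as a function of $\tau$. For a fixed matching, the cost that defines $\bar F$ has Hessian $\tilde O(1)$ in $\tau$. A minimum of concave functions is concave. Hence $R(\tau)-C_n\|\tau\|^2$ is concave for some deterministic $C_n=n^{o(1)}$.

Let $\rho$ range over the powers of two in $[1,2\tau_n]$. Consider the grid $\delta\rho\,\mathbb Z^q$ inside the ball of radius $3\rho$. At each grid point, $tB\lesssim\rho n^{-\varepsilon/2}$, so Proposition 1 gives $\mathbb E|R|\lesssim\rho n^{-\varepsilon/4}$. There are $O(\delta^{-q}\log n)$ grid points in all. By Markov's inequality, $|R|\le\delta\rho^2$ at all of them, except with probability

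$$
\tilde O(\delta^{-q-1}n^{-\varepsilon/4})=\tilde O(n^{-\varepsilon/20}).
$$

Work on this event, with $n$ large. A point with $\|\tau\|\le2\rho$ is a convex combination of the vertices of its grid cube. Concavity gives

$$
R(\tau)\ge-\delta\rho^2-qC_n\delta^2\rho^2\ge-2\delta\rho^2 .
$$

If $\|\tau\|\le\rho$ and $\tau'$ is a nearest grid point, concavity also gives

$$
R(\tau)\le2R(\tau')-R(2\tau'-\tau)+2C_n\|\tau-\tau'\|^2\le5\delta\rho^2 .
$$

Taking the smallest admissible $\rho$ yields $|R(\tau)|\le20\delta(1+\|\tau\|^2)$.

It remains to remove the cutoff and the linearization of $T_\theta$. With probability tending to one, $\chi=1$ at all inliers and all model outliers, and $F(0)\le\tau_n^2$. Then $\bar Z_n=Z_n$. By (A3) and Lemma 1(b),

$$
\big|\sqrt F-\sqrt{\bar F}\big|\lesssim\|\tau\|^2/\sqrt n,\qquad\sqrt{\bar F}\lesssim\tau_n .
$$

Thus $|F-\bar F|\lesssim n^{-1/4}\|\tau\|^2$, which is at most $\delta\|\tau\|^2$ for large $n$. □

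### 4.3 Locating the maximizer

By (7) and (8), $F(\hat\theta)\le n^{1/2-3\varepsilon/4}$ with probability tending to one. For each $f\in C_c^\infty$, Lemma 1(c) then gives

$$
\frac1{n_1}\sum_{i\le n_1}f(T_{\hat\theta}x_i)-\frac1{n_2}\sum_{j\le n_2}f(y_j)=O_P(n^{-1/4-3\varepsilon/8}). \tag{14}
$$

The outliers contribute only $O(n^{-1/2})$ and have been dropped.

The empirical laws of the inliers converge to $p_\infty$ in probability, in the bounded Lipschitz metric. The functions $f\circ T_\theta$ are uniformly bounded and uniformly Lipschitz. Applying (14) to a countable dense set of functions $f$ shows that $(T_{\hat\theta})_\#p_\infty\to p_\infty$ in probability. By (A3), $\hat\theta\to0$ in probability.

Now take $f=f_0$ from Section 2.1. By Taylor's formula, the left side of (14) is $(\mathrm{Id}+o_P(1))\hat\theta+O_P(n^{-1/2})$. Hence $\sqrt n\,\hat\theta=o_P(\tau_n)$, and Proposition 2 applies at $\hat\theta$.

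The minimizer of $Q$ is $\theta^*=J_n^{-1}Z_n$. It is $O_P(n^{-1/2})$, because $J_n^{-1}\Sigma_nJ_n^{-1}\preceq J_n^{-1}\preceq C\,\mathrm{Id}$. From $F(\hat\theta)\le F(\theta^*)+o(1)$ we get

$$
\frac n4(\hat\theta-\theta^*)^\top J_n(\hat\theta-\theta^*)=Q(\hat\theta)-Q(\theta^*)\le21\delta\big(2+n\|\hat\theta\|^2+n\|\theta^*\|^2\big)+o(1).
$$

Since $J_n\succeq c\,\mathrm{Id}$ and $\delta\to0$, it follows first that $\sqrt n\,\hat\theta=O_P(1)$, and then that the left side is $o_P(1)$. This proves the first statement of Theorem 1. It also gives

$$
F(0)-F(\hat\theta)=\frac n4Z_n^\top J_n^{-1}Z_n+o_P(1),
$$

which by (7) is the second statement. □

## 5 Discussions and conclusion

The kernel scale has a precise statistical meaning. By Remark 2, $\sigma^2/8$ is the exchange rate between sampling variance and the response to coordinate noise. Letting it tend to zero slowly gives the Cramér–Rao bound. The confidence regions of Theorem 2(c) are valid at every scale allowed by (A1).

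The results have several limits.

- They concern the global maximizer. They do not show that the alternating algorithm of [7] finds it.
- The inliers of the two sets must have the same law after alignment, so partial overlap is excluded.
- Efficiency is proved for independent samples, and is not claimed in the setting of Corollary 1.
- The restriction $N\le3$ enters only through (8). We do not know what happens in higher dimensions.
- The error exponents are small, so the theorems do not prescribe a kernel scale for a given finite $n$.

### 5.1 Conclusion

Within these limits, the HD model does not need its correspondences to be correct. On independent samples it estimates a rigid motion, to first order, as accurately as if the shape were known. For translations, the KC model does not achieve this at any fixed kernel scale.

## A Mathematical properties

### A.1 The score equation

Write $p=p_n$, $s=s_n$ and $L=\Delta+\nabla\log p\cdot\nabla$. Let $z\sim P$ be the point underlying a noisy observation $x$. Then

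$$
\nabla\log p(x)=\frac{\mathbb E[z\mid x]-x}{s^2},\qquad
D^2\log p(x)=\frac{\operatorname{Cov}(z\mid x)}{s^4}-\frac{\mathrm{Id}}{s^2}.
$$

Since $P$ has compact support,

$$
x\cdot\nabla\log p\le Cs^{-2},\qquad\|S_n\|+\|DS_n\|\le Cs^{-4}(1+\|x\|^2).
$$

For $U(x)=C_1s^{-2}+\|x\|^2$ with $C_1$ large, we have $(1-\lambda L)U\ge U/2$.

Solve (1) componentwise on increasing balls with zero boundary values. The maximum principle bounds the solutions by $Cs^{-4}U$. Interior estimates give a subsequence that converges to a smooth solution on $\mathbb R^N$ with the same bound.

Rescale the equation on the ball about $x$ of radius $c\sigma s^4/(1+\|x\|)$. Its coefficients become bounded in $C^1$. The interior Schauder estimate then gives

$$
\|D^k\zeta_n(x)\|\le C(\sigma s)^{-C}(1+\|x\|)^C,\qquad k\le2 .
$$

By (A1), this is (2).

A solution $\zeta$ of the homogeneous equation with polynomial growth has derivatives of polynomial growth, by the same estimate. Integration by parts gives $\int(\zeta^2+\lambda\|\nabla\zeta\|^2)p=0$. This proves uniqueness.

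### A.2 The cost between two samples

We use the following case of [11, Theorem 1]. If $N\le3$, the empirical law of $k$ independent points from any law on a cube of side $r$ is at expected squared $2$-Wasserstein distance at most $Cr^2k^{-1/2}$ from that law.

Cover the ball of radius $\log n$ by $m\lesssim r^{-N}$ disjoint cubes of side $r=n^{-1/(N+4)}$. The expected weight of the inliers outside these cubes is $o(1)$, and we leave them unmatched.

Suppose that a cube $A$ contains $k$ model inliers and $l$ scene inliers. If $k,l\ge1$, let $\pi$ be an optimal coupling of their empirical laws. Use links with $a^2=k\pi_{ij}$ and $b^2=\beta l\pi_{ij}$. By (5), the expected cost given $k$ and $l$ is at most

$$
(\sqrt k-\sqrt{\beta l})^2+C\sigma^{-2}r^2(\sqrt k+\sqrt l).
$$

This bound also holds if $k$ or $l$ is zero.

Both $k$ and $\beta l$ have mean $np_n(A)$ and variance at most $Cnp_n(A)$. Since $(\sqrt y-\sqrt{y_0})^2\le(y-y_0)^2/y_0$, the first term has bounded expectation. Summing over the cubes with Lemma 1(a) and Cauchy–Schwarz gives

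$$
\mathbb EM\le Cm+C\sigma^{-2}r^2\sqrt{nm}+o(1)\lesssim n^{N/(N+4)}.
$$

## B Proofs

### B.1 Proof of Theorem 2

By (2) and $J_n\succeq c\,\mathrm{Id}$, the third moments of $J_n^{-1}\zeta_n$ and $J_n^{-1/2}\zeta_n$ are $\tilde O(1)$. Lyapunov's central limit theorem therefore applies along any subsequence on which the covariances converge. With Theorem 1, this proves (a).

Since $J_n^{-1/2}\Sigma_nJ_n^{-1/2}\preceq\mathrm{Id}$, every limit law of $W_n(0)$ is stochastically at most $\chi^2_q$. This proves (c).

For (b), let $V_n=J_n^{-1}\Sigma_nJ_n^{-1}$ and $I_n=\int S_nS_n^\top p_n$. By (3), $\int J_n^{-1}\zeta_nS_n^\top p_n=\mathrm{Id}$. Cauchy–Schwarz and $\Sigma_n\preceq J_n$ give

$$
I_n^{-1}\preceq V_n\preceq J_n^{-1}. \tag{15}
$$

*Upper bound.* Fix $z$ and put $e_n=J_n^{-1}z$, a bounded sequence. Along a subsequence with $e_n\to e$, formula (4) and $\lambda\to0$ give $\liminf e_n^\top J_ne_n\ge e^\top Ie$. Since $z^\top J_n^{-1}z=2z\cdot e_n-e_n^\top J_ne_n$, it follows that

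$$
\limsup z^\top J_n^{-1}z\le z^\top I^{-1}z .
$$

*Lower bound.* If $s>0$, then $I_n\to I$ by dominated convergence. If $s=0$ and the motions are rigid, then $ve$ is affine with antisymmetric linear part. Let $\tilde f$ be the convolution of $f$ with the noise density. Gaussian integration by parts and Jensen's inequality give

$$
\int(ve)\cdot\nabla f\,p_n=\int(ve)\cdot\nabla\tilde f\,dP,\qquad\int f^2p_n\ge\int\tilde f^2\,dP .
$$

We may cut $\tilde f$ off outside the support of $P$, so $I_n\preceq I$. In both cases $\liminf z^\top I_n^{-1}z\ge z^\top I^{-1}z$.

By (15), both $V_n$ and $J_n^{-1}$ converge to $I^{-1}$. This gives the limit law of $\hat\theta$. If $I$ is finite, then $J_n^{-1/2}\Sigma_nJ_n^{-1/2}=J_n^{1/2}V_nJ_n^{1/2}\to\mathrm{Id}$, so $W_n(0)\Rightarrow\chi^2_q$. □

### B.2 Proof of Theorem 3

Write $p=p_n$ and $S=-\nabla\log p$, and put

$$
f(x)=\int K(x,y)p(y)\,dy,\qquad H=-\int D^2f\,p .
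$$

We first recall the standard limit law; compare [6]. By the Fourier transform, the population KC objective has its unique maximum at $0$, vanishes at infinity, and has $H$ positive definite. The normalized sample objective and its Hessian converge uniformly. Its gradient at $0$ is a two-sample U-statistic with bounded kernel. Hoeffding's projection gives the influence function $\psi=-H^{-1}\nabla f$, so

$$
V_{KC}=H^{-1}\Big(\int\nabla f\nabla f^\top p\Big)H^{-1}.
$$

(a) Since $\int\psi S^\top p=\mathrm{Id}$, the matrix $V_{KC}-I^{-1}$ is the covariance of $\psi-I^{-1}S$. The function $\psi$ is bounded, while $S(x)=x/s^2+O(1)$. No nontrivial linear combination of the components of $\psi-I^{-1}S$ can therefore be constant.

(b) Fix $\alpha\in(0,1)$. Let $P_L$ put mass $\alpha$ at the origin, and mass $(1-\alpha)/L$ at each of the points $2\pi,4\pi,\dots,2\pi L$ on the first axis. By reflection symmetry, $I$ and $H$ are diagonal. The test function $\sin x^{(1)}$ has mean derivative $\exp(-1/2)$ and mean square at most $1/2$. Hence $I_{11}\ge2\exp(-1)$ and $(I^{-1})_{11}\le2$.

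Let $\eta$ be a standard Gaussian vector, and put $\omega^2=\sigma^2+4$. On the first axis, $\mathbb Ef(z+\eta)$ is a constant multiple of

$$
\Gamma(z)=\int\exp\big(-(z-z')^2/\omega^2\big)\,dP_L(z').
$$

Keep only the atom at the origin in $\int(\partial_1f)^2p$, and apply Bessel's inequality to the orthonormal functions $1$ and $\eta^{(1)}$. This gives

$$
(V_{KC})_{11}\ge\alpha\,\frac{\Gamma'(0)^2+\Gamma''(0)^2}{\big(\int\Gamma''\,dP_L\big)^2}. \tag{16}
$$

Here $\omega^2\Gamma''(z)=\int h((z-z')/\omega)\,dP_L(z')$, with $h(u)=(4u^2-2)\exp(-u^2)$. Note that $|h|\le2$ and $h(0)=-2$.

Let $L\to\infty$ with arbitrary scales $\omega=\omega_L$. After passing to a subsequence, one of two cases occurs.

- If $\omega/L\to0$, the light atoms contribute $O(\omega/L)$ to $\omega^2\Gamma''$, uniformly in $z$. Then $\omega^2\Gamma''(0)\to-2\alpha$ and $\omega^2\int\Gamma''dP_L\to-2\alpha^2$. The right side of (16) has lower limit at least $1/\alpha$.
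- If $\omega\ge cL$, then $\omega^2\Gamma'(0)\ge c'L$, while $|\omega^2\Gamma''|\le2$. The right side of (16) tends to infinity.

Thus $\inf_\sigma(V_{KC})_{11}\ge1/(2\alpha)$ for large $L$. Choose $\alpha\le1/(4A)$. □

### B.3 Proof of Corollary 1

We use the second moment computation for the broken sample problem [2]. Let $k(x,y)$ be the density of $(x_1,y_1)$ with respect to $p\otimes p$, where $p=p_n$. It is symmetric and positive. Since $P$ has compact support, $k(x,y)\le\exp(C(1+\|x\|))$. So $k$ defines a self-adjoint Hilbert–Schmidt operator $\mathcal K$ on $L^2(p)$.

The constant function has eigenvalue $1$. By strict Jensen's inequality, the other eigenvalues satisfy $|\omega_j|<1$.

On events that do not depend on the labels, the likelihood ratio with respect to independent samples is

$$
\Lambda=\frac1{n!}\sum_\pi\prod_ik(x_i,y_{\pi(i)}).
$$

Under independence,

$$
\mathbb E\Lambda^2=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }\mathfrak c\text{ of }\pi}\operatorname{tr}\mathcal K^{2|\mathfrak c|}.
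$$

By the cycle index formula, this is the complete homogeneous symmetric function of degree $n$ in $1,\omega_1^2,\omega_2^2,\dots$. It is at most $\prod_j(1-\omega_j^2)^{-1}<\infty$.

By Cauchy–Schwarz, label-free events whose probability tends to zero under independence have the same property in the paired model. Hence both expansions of Theorem 1 transfer.

Finally, the covariance of $\sqrt{\nu_n}\,Z_n$ is now $\Sigma_n-\varrho\operatorname{Cov}(\mathbb E[\zeta_n(x_1)\mid z_1])\preceq\Sigma_n$. The proof of Theorem 2(c) applies to the independent pairs $(x_i,y_i)$. □
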